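\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\supp}{\mathrm{supp}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\title{Single-stage Convex Optimization for Unbiased Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of Lasso in feature selection is usually attributed to convexity, and it is usually removed by solving a nonconvex problem locally. We show that one convex problem suffices. Under a sparse eigenvalue condition weaker than the one used for multi-stage convex relaxation, we construct an explicit convex majorant of the MC+ objective. When the nonzero coefficients exceed the noise level, its unique minimizer is the least squares estimator on the true support. For nearly isometric designs, the required signal strength is optimal including the constant. A variant is a second-order cone program for every design, and loses only a squared logarithm of the sparsity. Our penalties depend on the design. In contrast, we prove that every convex penalty fixed in advance of the design has the bias of Lasso, even after thresholding.
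\end{abstract}

\section{Introduction}

We study the linear model
\[
y=X\bar w+\epsilon ,
\]
where $X$ is a fixed $n\times p$ matrix, $\epsilon$ is noise of level $\sigma$, and $p$ may be much larger than $n$. Write $\bar F=\supp(\bar w)$ and $\bar k=\|\bar w\|_0=|\bar F|$. The goal of feature selection is to find $\bar F$. The benchmark is the oracle estimator
\[
\tilde w=\arg\min\{\|Xw-y\|_2^2:\ \supp(w)\subset\bar F\}.
\]

Lasso \cite{Tib} finds $\bar F$ only under irrepresentable conditions \cite{ZhaoYu}. Under the restricted isometry property (RIP) one can threshold the Lasso solution instead, but this requires
\begin{equation}
\min_{j\in\bar F}|\bar w_j|\ \gtrsim\ \sigma\sqrt{\bar k\ln p/n}, \label{eq:bias}
\end{equation}
whereas subset selection needs only $\sigma\sqrt{\ln p/n}$. Following \cite{MC}, the factor $\sqrt{\bar k}$ is called the bias of Lasso, and a method that avoids it is called unbiased.

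The accepted remedy is a nonconvex penalty such as SCAD \cite{FanLi}, MC+ \cite{MC} or capped-$L_1$ \cite{Zhang10}. Our starting point is the theorem of T.~Zhang \cite{Zhang11} that $O(\ln\bar k)$ stages of reweighted Lasso are unbiased under RIP. Later work obtained oracle properties for path-following and proximal algorithms \cite{WLZ,ILAMM}, and for all stationary points within an $L_1$ ball \cite{LohWain}. When $p>n$, the objectives behind these methods are never convex, because their penalties are bounded and nonconstant on lines in the null space of $X$. One must therefore specify which local solution is meant. Moreover, the global solution need not be continuous in the data, although continuity is the third requirement of \cite{FanLi}, after sparsity and unbiasedness.

This leaves a basic question. Is it necessary to give up convexity in order to remove the bias? We show that it is not, and that no extra condition on the design is needed. Theorem~\ref{thm:main} gives a penalty, computed from $X$ alone, for which penalized least squares is convex on $\R^p$ for every $y$ and returns exactly $\tilde w$ at the optimal signal strength. In Theorem~\ref{thm:socp}, convexity holds for every design, and the factor $\sqrt{\bar k}$ in (\ref{eq:bias}) becomes $\ln^2\bar k$. Theorem~\ref{thm:lower} identifies what is correct in the usual explanation: a convex loss and penalty that are chosen without seeing $X$ always require (\ref{eq:bias}).

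The closest earlier construction is the generalized minimax concave (GMC) penalty of Selesnick \cite{Sel}. It subtracts from the $L_1$ norm an envelope taken in the metric of $X$, which keeps the objective convex, and we borrow this device. The error bounds for GMC in \cite{LMC} have the same order as those of Lasso and do not give support recovery. Limitations of convex penalties for prediction and estimation were proved in \cite{ZWJ,Bellec,CelMon}. Theorem~\ref{thm:lower} concerns signs under RIP, and assumes no separability, symmetry or homogeneity.

\section{Convex Majorization of MC+ Regularization}

Let $A=X^\top X/n$ and $\|v\|_A^2=v^\top Av$. The MC+ penalty with parameters $\lambda,\theta>0$ is $\lambda\sum_jg(|w_j|)$, where
\begin{equation}
g(u)=\min_{0\le x\le1}\Big[(1-x)u+\frac\theta2x^2\Big]
=\begin{cases}u-u^2/(2\theta),&u\le\theta,\\ \theta/2,&u\ge\theta.\end{cases} \label{eq:mcp}
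\end{equation}
Fix an integer $m\ge1$, which will be an upper bound on $\bar k$, and constants $\alpha\in(0,1]$ and $\kappa\in(0,1)$. The reader may take $\alpha=1$ and $\kappa=1/2$. We describe a fractional sign pattern $z$ and a fractional support $t$ by a point of
\[
\cA=\Big\{a=(z,t)\in\R^p\times\R^p:\ |z_j|\le t_j\le1,\ \sum_jt_j\le m\Big\},
\]
and define
\[
h_a(v)=\lambda\sum_{j=1}^p\big[(1+\alpha)z_jv_j+\alpha(1-t_j)|v_j|\big],\qquad
q(a)=\frac{(1+\alpha)\|z\|_2^2+\alpha\|t\|_2^2}{1+2\alpha}.
\]
The function $h_a(v)$ is affine in $a$ and sublinear in $v$.

For $m$-sparse $w$, minimizing $(1+\alpha)\lambda\|w\|_1-h_a(w)+\frac{\lambda\theta}2q(a)$ over $a$ gives the MC+ penalty. This is a form of the concave duality used in \cite{Zhang10,Zhang11}, where one alternates between the two groups of variables. The obstacle to joint convexity is the term $h_a(w)$. We replace it by a difference of two Lasso values, which depends on $w$ only through $Xw$. The resulting estimator is given in Figure~\ref{fig:method}.

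\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
For $w\in\R^p$ and $a\in\cA$, let
\begin{align}
L(w,a)&=\inf_{v\in\R^p}\Big[\frac\kappa2\|w-v\|_A^2+h_a(v)\Big],\nonumber\\
P(w)&=(1+\alpha)\lambda\|w\|_1+\inf_{a\in\cA}\Big[\frac{\lambda\theta}2q(a)+L(0,a)-L(w,a)\Big].\label{eq:P}
\end{align}
Return any minimizer $\hat w$ of
\begin{equation}
Q(w)=\frac1{2n}\|Xw-y\|_2^2+P(w).\label{eq:Q}
\end{equation}
\end{minipage}}
\caption{Single-stage convex formulation}
\label{fig:method}
\end{figure}

The envelope $L(w,a)$ makes the coupling between $w$ and $a$ convex once the loss is added. By itself it would distort the choice of $a$, through the bias of the inner Lasso. The term $L(0,a)$ cancels this distortion exactly at the true sign pattern. This term is concave in $a$, and the main step of our proof shows that its curvature is controlled by a sparse eigenvalue, so that $q$ can absorb it.

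We also consider a variant whose convexity needs no condition on $X$. Let
\[
\ell_a(b)=\frac\kappa2\|b\|_A^2+h_a(b),
\]
so that $L(0,a)=\inf_b\ell_a(b)$. For $\mu>0$ and an integer $T\ge1$, define
\[
V_T(a)=\min_{b_1,\dots,b_T\in\R^p}\sum_{i=1}^T\Big[\ell_a(b_i)+\frac\mu2\|b_i-b_{i-1}\|_2^2\Big],\qquad b_0=0.
\]
Up to a small error, $V_T$ is $T\,L(0,a)$ plus a boundary term that does not depend on $T$. The boundary term cancels in $V_{2T}-V_T$. Taking $\alpha=1$, we are led to
\begin{equation}
P'(w)=2\lambda\|w\|_1+\inf_{a\in\cA}\Big[\frac{\lambda\theta}2q(a)+\lambda\theta\|t\|_1+\frac{V_{2T}(a)-V_T(a)}T-L(w,a)\Big].\label{eq:Pprime}
\end{equation}

\section{Theoretical Analysis}

We use the noise model and the sparse eigenvalues of \cite{Zhang11}.

\begin{assumption}\label{as:noise}
The $\epsilon_i$ are independent, and $\mathbf Ee^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all $x\in\R$.
\end{assumption}

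\begin{definition}
The numbers $\rho_+(s)$ and $\rho_-(s)$ are the maximum and minimum of $\|v\|_A^2$ over $\|v\|_2=1$, $\|v\|_0\le s$. The set $\cS(\theta)$ consists of all $w$ with $\|w\|_0\le m$ whose nonzero entries satisfy $|w_j|\ge\theta$.
\end{definition}

The theorem of \cite{Zhang11} shows that multi-stage convex relaxation is unbiased when
\begin{equation}
\rho_+(s_0)/\rho_-(1.5\bar k+2s_0)\le1+2s_0/(3\bar k)\quad\text{for some integer }s_0\ge1.5\bar k.\label{eq:old}
\end{equation}
Our condition is the following.

\begin{assumption}\label{as:se}
For some integer $s$, we have $\rho:=\rho_-(s)>0$ and
\[
\rho_+(s)\le K\rho,\qquad\text{where}\quad K:=\frac{4\alpha^2}{(1+\alpha)^2}\cdot\frac sm>4 .
\]
\end{assumption}

For $\alpha=1$ it says that $\rho_+(s)/\rho_-(s)\le s/m$ for some $s>4m$. With $m=\bar k$, this follows from (\ref{eq:old}) by Lemma~\ref{lem:compare}. It also holds whenever the restricted isometry constant of order $4m+1$ is at most $3/5$. We can now state the main result.

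\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and \ref{as:se} hold, and choose
\[
\theta\ge(1+2\alpha)^2\lambda/(\kappa\rho).
\]
For $\eta\in(0,1)$, put $\lambda_0=\sigma\sqrt{2\rho_+(1)\ln(4p/\eta)/n}$.
\begin{itemize}
\item[(a)] The function $P(w)+\frac\kappa2\|w\|_A^2$ is finite and convex on $\R^p$. Hence $Q$ is convex for every $y$. Moreover, $P(w)\ge\lambda\sum_jg(|w_j|)$, with equality on $\cS(\theta)$.

\item[(b)] For every $y$, the function $Q$ has a minimizer. Minimizers $\hat w,\hat w'$ for any two responses $y,y'$ satisfy
\[
\|X\hat w-X\hat w'\|_2\le\|y-y'\|_2/(1-\kappa).
\]

\item[(c)] Suppose that $1\le\bar k\le m$, $\lambda\ge\lambda_0$, and
\[
\min_{j\in\bar F}|\bar w_j|\ge\theta+\sigma\sqrt{\frac{2\ln(4\bar k/\eta)}{n\rho}}.
\]
With probability at least $1-\eta$, the unique minimizer of $Q$ is $\tilde w$, and $\sgn(\tilde w)=\sgn(\bar w)$.

\item[(d)] Let $\bar w$ be any vector for which $S=\{j:|\bar w_j|\ge\theta\}$ has at most $m$ elements, and let $\lambda\ge2\lambda_0$. Put
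\[
\Gamma=\sigma\big(\sqrt{|S|}+\sqrt{2\ln(2/\eta)}\big)/\sqrt n+\|\bar w_{S^c}\|_A.
\]
With probability at least $1-\eta$, every minimizer satisfies
\[
\|\hat w-\bar w_S\|_A\le\frac{2\Gamma}{1-\kappa},\qquad
\|\hat w-\bar w_S\|_2\le\frac1{1-\kappa}\Big[\frac{2\Gamma}{\sqrt\rho}+\frac{3\Gamma^2}{\lambda\sqrt m}\Big].
\]
\end{itemize}
\end{theorem}

With $\alpha=1$ and $\kappa=1/2$, both $\lambda$ and $\theta$ can be taken at the noise level. Part (c) then gives the conclusion of \cite{Zhang11} with one convex problem in place of $O(\ln\bar k)$ adaptively chosen ones. The same estimator serves all $\bar k\le m$. For Gaussian designs, Assumption~\ref{as:se} holds with high probability when $n\gtrsim m\ln(ep/m)$ \cite{BDDW}.

Part (d) covers weak coefficients. Suppose that the sparse eigenvalues are of constant order, $\bar k\le m$, $\theta\asymp\lambda$, and $k_\theta$ of the nonzero coefficients lie below $\theta$. Then
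\[
\|\hat w-\bar w\|_2=O\Big(\sigma\sqrt{(\bar k+\ln(2/\eta))/n}+\lambda\sqrt{k_\theta}\Big),
\]
which is the multi-stage estimation rate of \cite{Zhang10}.

The constants are also of interest. MC+ is convex on each $s$-dimensional coordinate subspace when $\theta>\lambda/\rho_-(s)$; this is the sparse convexity condition of \cite{MC}. Our requirement on $\theta$ tends to the same one as $\alpha\to0$ and $\kappa\to1$. Thus, when $s/m$ is large compared with $\rho_+(s)/\rho_-(s)$, global convexity costs almost nothing beyond sparse convexity.

In particular, suppose that $p\to\infty$, $s/m\to\infty$ and $\rho_\pm(s)\to1$. For Gaussian designs such an $s$ exists whenever $n/(m\ln(ep/m))\to\infty$. Take $\alpha=2\sqrt{m/s}$, $\kappa\to1$ and $\eta=1/\ln p$. Part (c) then gives exact recovery at the signal strength
\[
(1+o(1))\,\frac{\sigma}{\sqrt n}\Big(\sqrt{2\ln p}+\sqrt{2\ln\bar k}\Big).
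\]
For $\bar k\le p/2$, this is the exact minimax threshold for an orthogonal design with Gaussian noise \cite{BNST}, so no method can improve the constant over this class of designs. For Gaussian designs, sharp recovery results were obtained in \cite{NT} by a two-step method with sample splitting.

The proof also shows that the objective is jointly convex in $(w,a)$ before $a$ is eliminated. Its value and a subgradient are given by the solutions of the two convex quadratic programs that define $L(w,a)$ and $L(0,a)$. General polynomial-time methods for convex minimization therefore apply. This convexity rests on Assumption~\ref{as:se}, which is hard to check for a given matrix. The next result removes that dependence.

\begin{theorem}\label{thm:socp}
Let $\alpha=1$ and $\theta\ge54T^2\lambda/\mu$, and use $P'$ in place of $P$ in (\ref{eq:Q}).
\begin{itemize}
\item[(a)] For every $X$, the function $P'(w)+\frac\kappa2\|w\|_A^2$ is convex, and minimizing $Q$ is an explicit second-order cone program with $O(n+pT)$ variables and constraints.
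\item[(b)] Let Assumption~\ref{as:noise} hold. Suppose that $\rho=\rho_-(s)>0$ and $\rho_+(s)/\rho\le s/(32m)$ for some $s>128m$. If $\mu\le\kappa\rho/8$ and $4^T\ge m$, then parts (b)--(d) of Theorem~\ref{thm:main} hold with $3\theta$ in place of $\theta$.
\end{itemize}
\end{theorem}

Under RIP, this cone program returns the oracle estimator once the coefficients exceed a multiple of $\sigma\ln^2(2m)\sqrt{\ln p/n}$.

The penalty $P$ is not itself convex, but this makes no difference for feature selection. Put $R=P+\frac\kappa2\|\cdot\|_A^2$. Substituting $w=(1-\kappa)w'$ shows that the minimizers of
\begin{equation}
\frac1{2n}\|Xw-y\|_2^2+(1-\kappa)R\Big(\frac w{1-\kappa}\Big)\label{eq:convexpen}
\end{equation}
are exactly the vectors $(1-\kappa)\hat w$. Hence least squares with a convex penalty can recover the signs at the noise level. Our last result shows that such a penalty must depend on the design.

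\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $s\ge k\ge C$, $n\ge Cs\ln p$, $p\ge n^2$, and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Let $\Psi:\R^n\times\R^p\to[0,\infty]$ be any convex function with compact sublevel sets such that $\Psi(r,0)<\infty$ for all $r$. Then there are a design with $1-\delta\le\rho_-(s)\le\rho_+(s)\le1+\delta$ and a target with $\bar k=k+1$ and
\[
\min_{j\in\bar F}|\bar w_j|\ge\frac\delta{128}\,\sigma\sqrt{k\ln p/n}
\]
for which the following holds. With probability at least $0.4$, some minimizer $\hat w$ of $\Psi(y-Xw,w)$ has $\hat w_j\bar w_j\le0$ for some $j\in\bar F$.
\end{theorem}

The function $\Psi$ may depend on $n,p,k,\sigma$ and $\delta$. The theorem covers Lasso, square-root Lasso, sorted $L_1$ penalties, the elastic net and robust convex losses. No threshold, even a data-dependent one, can repair a missing or reversed sign. Thus the order (\ref{eq:bias}) attained by thresholded Lasso is the best possible for sign recovery in this class.

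\section{Proofs}

\subsection{Auxiliary lemmas}

For a set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. We begin with two facts about sparse eigenvalues. The second is the standard blocking argument of compressed sensing.

\begin{lemma}\label{lem:compare}
Condition (\ref{eq:old}) implies Assumption~\ref{as:se} with $\alpha=1$ and $m=\bar k$.
\end{lemma}
\begin{proof}
Take $s=\lfloor1.5\bar k\rfloor+2s_0$, so that $4\bar k<s\le3s_0$. If $|J|\le s$, then $A_{J,J}-\rho I$ is positive semidefinite. Split $J$ into three parts of size at most $s_0$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore
\[
\rho_+(s)\le\rho+3(\rho_+(s_0)-\rho)\le\rho(1+2s_0/\bar k)\le\rho s/\bar k .
\]
\end{proof}

\begin{lemma}\label{lem:re}
Let $\rho=\rho_-(s)>0$ and $\rho_+(s)\le K'\rho$ with $K'\ge4$. If $|E|\le s/2$, then for all $v$,
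\[
\|v\|_2\le\|v\|_A/\sqrt\rho+\sqrt{4.5K'/s}\,\|v_{E^c}\|_1 .
\]
\end{lemma}
\begin{proof}
Divide $E^c$ into blocks $J_0,J_1,\dots$ of size $\lceil s/2\rceil$ in decreasing order of $|v_j|$, where the last block may be smaller. Then $N:=\sum_{i\ge1}\|v_{J_i}\|_2\le\sqrt{2/s}\,\|v_{E^c}\|_1$. Since $|E\cup J_0|\le s$,
\[
\sqrt\rho\,\|v_{E\cup J_0}\|_2\le\|v_{E\cup J_0}\|_A\le\|v\|_A+\sqrt{K'\rho}\,N .
\]
Hence $\|v\|_2\le\|v\|_A/\sqrt\rho+(1+\sqrt{K'})N$. Finally, $1+\sqrt{K'}\le1.5\sqrt{K'}$.
\end{proof}

For the rest of this subsection, Assumption~\ref{as:se} holds. A vector $b$ minimizes $\ell_a$ if and only if $u=-\kappa Ab$ satisfies, for every $j$,
\begin{equation}
u_j=(1+\alpha)\lambda z_j+\alpha\lambda(1-t_j)\xi_j\quad\text{for some }\xi_j\in[-1,1]\text{ with }\xi_jb_j=|b_j|.\label{eq:kkt}
\end{equation}
The next lemma limits how many of these conditions can be tight. It is in the spirit of the sparsity bounds for Lasso in \cite{ZH}, but it must hold uniformly over all fractional patterns $a$.

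\begin{lemma}\label{lem:count}
Let $a\in\cA$ and $|J|=s$. No vector $b$ supported in $J$ satisfies (\ref{eq:kkt}) with $|\xi_j|=1$ for all $j\in J$.
\end{lemma}
\begin{proof}
Suppose that such a $b$ exists. Put $B=(1+\alpha)/\alpha\ge2$, so that $s/m=B^2K/4$. For $j\in J$, define
\[
\zeta_j=\frac{\xi_ju_j}{\alpha\lambda}\ge1-(B+1)t_j,\qquad x_j=\frac{\kappa\rho|b_j|}{\alpha\lambda}\ge0 .
\]
The matrix $(A_{J,J}-\rho I)(A_{J,J}-K\rho I)$ is negative semidefinite. Evaluating its quadratic form at $b$ gives
\[
\sum_{j\in J}(\zeta_j+x_j)(\zeta_j+Kx_j)\le0 .
\]
Let $f(\zeta)=\min_{x\ge0}(\zeta+x)(\zeta+Kx)$. This equals $\zeta^2$ for $\zeta\ge0$ and $-(K-1)^2\zeta^2/(4K)$ for $\zeta\le0$. Since $f$ is increasing,
\begin{equation}
\sum_{j\in J}f(1-(B+1)t_j)\le0.\label{eq:fsum}
\end{equation}

We claim that
\[
\varphi(t)=f(1-(B+1)t)-(1-1/K)(1-st/m)
\]
is positive on $[0,1)$ and nonnegative at $1$. First, $\varphi(0)=1/K$. For $0<t\le1/(B+1)$,
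\begin{align*}
\varphi(t)&=(B+1)^2t^2+\frac1K+\Big[\frac{B^2(K-1)}4-2(B+1)\Big]t\\
&\ge t\,\frac{\sqrt K-1}{4\sqrt K}\Big[B^2\sqrt K(\sqrt K+1)-8(B+1)\Big]>0 .
\end{align*}
The first inequality uses $(B+1)^2t^2+1/K\ge2(B+1)t/\sqrt K$. The second uses $K>4$ and $6B^2\ge8(B+1)$. On $[1/(B+1),1]$ the function $\varphi$ is concave, and $\varphi(1)=(1-1/K)(B^2/4-1)\ge0$. This proves the claim.

Since $\sum_jt_j\le m<s$, some $j\in J$ has $t_j<1$. The left side of (\ref{eq:fsum}) is therefore strictly larger than $(1-1/K)(s-\frac sm\sum_{j\in J}t_j)\ge0$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:min}
For every $a\in\cA$, the function $\ell_a$ has a unique minimizer $b(a)$. It is continuous in $a$ and satisfies
\begin{equation}
\|b(a)\|_2\le\frac{2\lambda\sqrt m}{\kappa\rho},\qquad\kappa\|b(a)\|_A\le2\lambda\sqrt{m/\rho}.\label{eq:bsize}
\end{equation}
Moreover, there is a set $E(a)$ of size less than $s$ that contains $\supp(b(a'))$ for all $a'\in\cA$ sufficiently close to $a$.
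\end{lemma}
\begin{proof}
Since $\rho>0$, the minimum of $\ell_a$ over $\|b\|_0\le s$ is attained at some $b$. Condition (\ref{eq:kkt}) holds on the support of $b$, so Lemma~\ref{lem:count} gives $\|b\|_0<s$. Any single coordinate can then be changed without violating the constraint. Thus (\ref{eq:kkt}) holds for all $j$, and $b$ is a global minimizer.

All minimizers have the same $Xb$, and hence the same $u$. They are therefore all supported in
\[
E(a)=\{j:\ |u_j-(1+\alpha)\lambda z_j|=\alpha\lambda(1-t_j)\}.
\]
On this set we may take $|\xi_j|=1$ in (\ref{eq:kkt}). If $|E(a)|\ge s$, a set $J$ of size $s$ with $\supp(b)\subset J\subset E(a)$ would contradict Lemma~\ref{lem:count}. So $|E(a)|<s$, and the minimizer is unique.

By (\ref{eq:kkt}) and $\|z\|_2^2\le m$,
\[
\kappa\rho\|b\|_2^2\le\kappa\|b\|_A^2=-h_a(b)\le2\lambda\sqrt m\,\|b\|_2 ,
\]
which gives (\ref{eq:bsize}). If $a_i\to a$, the bounded sequence $b(a_i)$ can accumulate only at a minimizer of $\ell_a$. This proves continuity. Finally, for $j\notin E(a)$ we have $|u_j-(1+\alpha)\lambda z_j|<\alpha\lambda(1-t_j)$. This strict inequality persists near $a$ and forces $b_j(a')=0$.
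\end{proof}

\begin{lemma}\label{lem:convex}
If $\theta\ge(1+2\alpha)^2\lambda/(\kappa\rho)$, then $\psi(a)=L(0,a)+\frac{\lambda\theta}2q(a)$ is convex on $\cA$.
\end{lemma}
\begin{proof}
Let $a'=(z',t')$ be close to $a=(z,t)$. Write $b=b(a)$, $b'=b(a')$ and $d=h_{a'}-h_a$. The function $d$ is Lipschitz in the Euclidean norm, with constant at most
\[
\lambda\big[(1+\alpha)\|z'-z\|_2+\alpha\|t'-t\|_2\big]\le\lambda(1+2\alpha)\sqrt{q(a'-a)} .
\]
Optimality of $b$ gives $\ell_a(b')\ge\ell_a(b)+\frac\kappa2\|b'-b\|_A^2$. By Lemma~\ref{lem:min}, the vector $b'-b$ is supported in $E(a)$. Hence
\begin{align*}
L(0,a')=\ell_a(b')+d(b')
&\ge L(0,a)+d(b)+\frac{\kappa\rho}2\|b'-b\|_2^2-\lambda(1+2\alpha)\sqrt{q(a'-a)}\,\|b'-b\|_2\\
&\ge L(0,a)+d(b)-\frac{\lambda\theta}2q(a'-a).
\end{align*}
Here $d(b)$ is linear in $a'-a$, and $q$ is a quadratic form. So near every $a$, the continuous function $\psi$ lies above an affine function that touches it at $a$.

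This implies convexity. Otherwise, on some segment, $\psi$ minus its chord would have a positive maximum. Consider the last point of the segment where this maximum is attained. The local affine minorant of the difference must have slope zero there. The difference is then constant near that point, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:touch}
For all $w$ and all $a\in\cA$, the value $L(w,a)$ is finite and
\[
L(w,a)-L(0,a)\le h_a(w).
\]
If $\|w\|_0\le m$ and $a=(\sgn(w),|\sgn(w)|)$, then both sides equal $(1+\alpha)\lambda\|w\|_1$.
\end{lemma}
\begin{proof}
By (\ref{eq:kkt}), $h_a(v)\ge-\kappa b(a)^\top Av$ for all $v$, so $L(w,a)>-\infty$. Substituting $v=w+b$ gives
\[
L(w,a)=\inf_b\Big[\frac\kappa2\|b\|_A^2+h_a(w+b)\Big].
\]
The inequality follows from $h_a(w+b)\le h_a(w)+h_a(b)$. For the stated choice of $a$, the function $h_a$ is linear in the coordinates of $\supp(w)$. Thus $h_a(w+b)=(1+\alpha)\lambda\|w\|_1+h_a(b)$ for all $b$.
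\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
The function
\[
\frac\kappa2\|w\|_A^2-L(w,a)=\sup_v\Big[\kappa w^\top Av-\frac\kappa2\|v\|_A^2-h_a(v)\Big]
\]
is a supremum of affine functions of $(w,a)$. Adding $\psi(a)+(1+\alpha)\lambda\|w\|_1$ gives a jointly convex function, by Lemma~\ref{lem:convex}. Its infimum over $a\in\cA$ is $P(w)+\frac\kappa2\|w\|_A^2$, which is therefore convex.

Since $t_j\ge|z_j|$, we have $q(a)\ge\|z\|_2^2$ and
\[
(1+\alpha)\lambda\|w\|_1-h_a(w)\ge\lambda\sum_j(1-|z_j|)|w_j|.
\]
Lemma~\ref{lem:touch} and (\ref{eq:mcp}) now give $P(w)\ge\lambda\sum_jg(|w_j|)$, and show that $P$ is finite. For $w\in\cS(\theta)$, the choice $a=(\sgn(w),|\sgn(w)|)$ gives $P(w)\le\lambda\theta\|w\|_0/2$, which is the reverse inequality. This proves (a).

\paragraph{A basic inequality.}
Let $w^\circ\in\cS(\theta)$ have support $S$. The convex function $P(w)+\frac\kappa2\|w-w^\circ\|_A^2$ majorizes the MC+ penalty and touches it at $w^\circ$. The directional derivative of that penalty at $w^\circ$ along $\Delta$ is $\lambda\|\Delta_{S^c}\|_1$. By convexity,
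\begin{equation}
P(w^\circ+\Delta)\ge P(w^\circ)+\lambda\|\Delta_{S^c}\|_1-\frac\kappa2\|\Delta\|_A^2\qquad\text{for all }\Delta\in\R^p.\label{eq:key}
\end{equation}
Consequently,
\begin{equation}
Q(w^\circ+\Delta)-Q(w^\circ)\ge\frac{1-\kappa}2\|\Delta\|_A^2+\lambda\|\Delta_{S^c}\|_1-\frac1n(y-Xw^\circ)^\top X\Delta.\label{eq:basic}
\end{equation}
The only properties of $P$ used in the remaining parts are (\ref{eq:key}) and the fact that $R=P+\frac\kappa2\|\cdot\|_A^2$ is finite and convex.

\paragraph{Part (b).}
Taking $w^\circ=0$ in (\ref{eq:basic}) gives
\[
Q(w)-Q(0)\ge\lambda\|w\|_1-\frac{\|y\|_2^2}{2n(1-\kappa)}.
\]
So a minimizer exists. It satisfies $X^\top y/n-(1-\kappa)A\hat w\in\partial R(\hat w)$. Monotonicity of $\partial R$ yields
\[
(1-\kappa)\|X(\hat w-\hat w')\|_2^2\le(y-y')^\top X(\hat w-\hat w'),
\]
and the claim follows from the Cauchy--Schwarz inequality.

\paragraph{Part (c).}
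Let $\Pi_S$ be the orthogonal projection onto the span of the columns in $S$. The vector
\[
\hat\epsilon=X^\top(y-X\tilde w)/n=X^\top(I-\Pi_{\bar F})\epsilon/n
\]
vanishes on $\bar F$. Its other entries are sub-Gaussian with variance proxy $\sigma^2\rho_+(1)/n$. For $j\in\bar F$, the error $\tilde w_j-\bar w_j$ is sub-Gaussian with variance proxy $\sigma^2/(n\rho)$. By two union bounds, with probability at least $1-\eta$,
\[
\|\hat\epsilon\|_\infty<\lambda,\qquad\|\tilde w-\bar w\|_\infty\le\sigma\sqrt{2\ln(4\bar k/\eta)/(n\rho)} .
\]
On this event, $\tilde w\in\cS(\theta)$ and $\sgn(\tilde w)=\sgn(\bar w)$. Inequality (\ref{eq:basic}) gives
\[
Q(\tilde w+\Delta)-Q(\tilde w)\ge\frac{1-\kappa}2\|\Delta\|_A^2+(\lambda-\|\hat\epsilon\|_\infty)\|\Delta_{\bar F^c}\|_1 .
\]
The right side is positive for every $\Delta\ne0$, because $\rho_-(\bar k)>0$.

\paragraph{Part (d).}
We use the following result of \cite{HKZ}. Under Assumption~\ref{as:noise}, an orthogonal projection $\Pi$ of rank $r$ satisfies $\|\Pi\epsilon\|_2^2\le\sigma^2(r+2\sqrt{rx}+2x)$ with probability at least $1-e^{-x}$. Together with the tail bound in part (c), it shows that with probability at least $1-\eta$,
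\[
\|\Pi_S\epsilon\|_2\le\sigma\big(\sqrt{|S|}+\sqrt{2\ln(2/\eta)}\big),\qquad\|X^\top(I-\Pi_S)\epsilon\|_\infty/n\le\lambda/2 .
\]
Apply (\ref{eq:basic}) with $w^\circ=\bar w_S$ and $\Delta=\hat w-\bar w_S$. Since $y-Xw^\circ=\Pi_S\epsilon+X\bar w_{S^c}+(I-\Pi_S)\epsilon$, we obtain
\[
\frac{1-\kappa}2\|\Delta\|_A^2+\frac\lambda2\|\Delta_{S^c}\|_1\le\Gamma\|\Delta\|_A .
\]
Hence $\|\Delta\|_A\le2\Gamma/(1-\kappa)$ and $\lambda\|\Delta_{S^c}\|_1\le\Gamma^2/(1-\kappa)$. Lemma~\ref{lem:re} with $E=S$ and $K'=K\le s/m$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:socp}}

If $b_0=0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{i=1}^{2T}\|b_i\|_2^2\le3T^2\sum_{i=1}^{2T}\|b_i-b_{i-1}\|_2^2.\label{eq:poincare}
\end{equation}

\paragraph{Part (a).}
We represent three pieces of the objective separately.

First, put $\nu=\mu/(3T^2)$. Then $V_{2T}(a)+\frac{T\lambda\theta}2q(a)$ is the minimum over $b_1,\dots,b_{2T}$ of
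\begin{multline*}
\sum_i\Big[\frac\kappa2\|b_i\|_A^2+\frac\mu2\|b_i-b_{i-1}\|_2^2-\frac\nu2\|b_i\|_2^2\Big]\\
+\sum_{i,j}\max_{\xi=\pm1}\Big[\frac\nu2b_{ij}^2+\lambda\big(2z_j+\xi(1-t_j)\big)b_{ij}+\frac{\lambda\theta}{12}(2z_j^2+t_j^2)\Big].
\end{multline*}
The first sum is a convex quadratic by (\ref{eq:poincare}). Each quadratic in the second sum is convex in $(b_{ij},z_j,t_j)$, because $(2z_j-\xi t_j)^2\le3(2z_j^2+t_j^2)$ and $\theta\ge18\lambda/\nu$.

Second, $h_a$ is the support function of the box
\[
\mathcal B(a)=\{u:\ |u_j-2\lambda z_j|\le\lambda(1-t_j)\text{ for all }j\},
\]
whose constraints are jointly linear in $(u,a)$. Let $H$ be the Hessian of the quadratic part of the problem defining $V_T$. It is positive definite. By duality,
\[
-V_T(a)=\min\Big\{\frac12U^\top H^{-1}U:\ U=(u_1,\dots,u_T),\ u_i\in\mathcal B(a)\Big\}.
\]

Third, duality also gives
\[
\frac\kappa2\|w\|_A^2-L(w,a)=\min\Big\{\frac\kappa{2n}\|Xw-r\|_2^2:\ r\in\R^n,\ \frac\kappa nX^\top r\in\mathcal B(a)\Big\},
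\]
where both sides are $+\infty$ if the constraint is infeasible. It is always feasible at $a=0$.

The remaining terms of $Q$ are $2\lambda\|w\|_1+\lambda\theta\|t\|_1$ and the convex quadratic $\frac1{2n}\|Xw-y\|_2^2-\frac\kappa2\|w\|_A^2$. Introducing one variable for each maximum and each absolute value gives a convex quadratically constrained quadratic program, and hence a second-order cone program, of the stated size. The same representation shows that $P'+\frac\kappa2\|\cdot\|_A^2$ is convex.

\paragraph{Part (b).}
Assumption~\ref{as:se} holds, so Lemmas~\ref{lem:min} and \ref{lem:touch} apply. It suffices to prove (\ref{eq:key}) for $P'$ at every $w^\circ\in\cS(3\theta)$. Write
\[
S=\supp(w^\circ),\quad a^\circ=(z^\circ,t^\circ)=(\sgn(w^\circ),|\sgn(w^\circ)|),\quad\ell=\ell_{a^\circ},\quad b^\circ=b(a^\circ),\quad u=-\kappa Ab^\circ .
\]

\emph{Step 1: growth of $\ell$.} By (\ref{eq:bsize}), every set $J$ of size at most $s$ has
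\[
\|u_J\|_2^2\le\rho_+(s)\kappa^2\|b^\circ\|_A^2\le\lambda^2s/8.
\]
Thus $E=\{j:|u_j|>\lambda/2\}$ has at most $s/2$ elements. By (\ref{eq:kkt}), it contains $S$ and $\supp(b^\circ)$, and
\[
\ell(b^\circ+v)-\ell(b^\circ)\ge\frac\kappa2\|v\|_A^2+\frac\lambda2\|v_{E^c}\|_1 .
\]
Lemma~\ref{lem:re} with $K'=s/(32m)$ shows that either $\|v\|_A\ge\frac12\sqrt\rho\,\|v\|_2$ or $\|v_{E^c}\|_1\ge\frac43\sqrt m\,\|v\|_2$. In both cases,
\begin{equation}
\ell(b^\circ+v)-\ell(b^\circ)\ge\frac{\kappa\rho}8\|v\|_2^2\ge\mu\|v\|_2^2\qquad\text{if }\|v\|_2\le\frac{2\lambda\sqrt m}{\kappa\rho}.\label{eq:growth}
\end{equation}

\emph{Step 2: the shorter problem.} Let $c_1,\dots,c_T$ attain $V_T(a^\circ)$, with $c_0=0$. Put $r_i=\|c_i-b^\circ\|_2$ for $0\le i\le T$, and $r_{T+1}=r_T$. Optimality says that $\mu(c_{i-1}+c_{i+1}-2c_i)\in\partial\ell(c_i)$ for $1\le i<T$, and that $\mu(c_{T-1}-c_T)\in\partial\ell(c_T)$. Therefore
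\[
0\le\ell(c_i)-\ell(b^\circ)\le\mu r_i(r_{i-1}+r_{i+1}-2r_i)\qquad(1\le i\le T).
\]
It follows that the sequence $r_i$ is convex; the required inequality is automatic where $r_i=0$. Since $r_{T+1}=r_T$, the sequence is nonincreasing. By (\ref{eq:bsize}), we may then apply (\ref{eq:growth}) to each $c_i-b^\circ$, which gives $r_{i-1}\ge3r_i-r_{i+1}\ge2r_i$. Hence
\[
r_T\le2^{-T}\,\frac{2\lambda\sqrt m}{\kappa\rho}\le\frac\lambda\mu .
\]

\emph{Step 3: the longer problem.} Extend $c$ by $c_i=b^\circ$ for $T<i\le2T$. This sequence minimizes the objective defining $V_{2T}(a^\circ)$ with the term $\frac\mu2\|b_{T+1}-b_T\|_2^2$ deleted. The gradient of that term is thus a subgradient of the full objective at $c$. Let $b_1,\dots,b_{2T}$ minimize the full objective, and put $v_i=b_i-c_i$. Strong monotonicity of the subdifferential gives
\[
\mu\sum_{i=1}^{2T}\|v_i-v_{i-1}\|_2^2\le\mu r_T\|v_{T+1}-v_T\|_2 .
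\]
So $\sum_i\|v_i-v_{i-1}\|_2^2\le r_T^2$. By (\ref{eq:poincare}),
\begin{equation}
\frac1T\sum_{i=1}^{2T}\|b_i-c_i\|_2\le\sqrt{6T}\,r_T\le\theta/3.\label{eq:close}
\end{equation}

\emph{Step 4: the basic inequality.} Let $e(a)=(V_{2T}(a)-V_T(a))/T-L(0,a)$. Fix $a\in\cA$ and put $d=h_a-h_{a^\circ}$. Each of the three minimization problems in $e$ has an objective that is affine in $a$, and a unique minimizer that is continuous in $a$. By the envelope theorem, the directional derivative of $e$ at $a^\circ$ toward $a$ is $T^{-1}\sum_{i\le2T}[d(b_i)-d(c_i)]$. By (\ref{eq:close}), it is at least
\begin{equation}
-\frac{\lambda\theta}3\sum_j\big(2|z_j-z_j^\circ|+|t_j-t_j^\circ|\big).\label{eq:eder}
\end{equation}

Let $G(w,a)$ be $2\lambda\|w\|_1$ plus the bracket in (\ref{eq:Pprime}). By Lemma~\ref{lem:touch},
\[
G(w,a)\ge2\lambda\|w\|_1-h_a(w)+\frac{\lambda\theta}2q(a)+\lambda\theta\|t\|_1+e(a),
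\]
with equality at $(w^\circ,a^\circ)$. Differentiate the right side at this point along $(\Delta,a-a^\circ)$. The change in $w$ contributes $\lambda\|\Delta_{S^c}\|_1$. For the change in $a$, use (\ref{eq:eder}) and consider each coordinate.
\begin{itemize}
\item If $j\notin S$, the contribution is at least $\lambda\theta t_j-\frac{\lambda\theta}3(2|z_j|+t_j)\ge0$.
\item If $j\in S$, put $x=1-z_j^\circ z_j$ and $x'=1-t_j$, so that $0\le x'\le x$. The contribution is at least
\[
\lambda|w_j^\circ|(2x-x')-\frac{2\lambda\theta}3(2x+x')-\lambda\theta x'\ge\lambda x(|w_j^\circ|-3\theta)\ge0 .
\]
\end{itemize}
By the proof of part (a), $G(w,a)+\frac\kappa2\|w-w^\circ\|_A^2$ is jointly convex. We conclude that
\[
G(w^\circ+\Delta,a)+\frac\kappa2\|\Delta\|_A^2\ge G(w^\circ,a^\circ)+\lambda\|\Delta_{S^c}\|_1 .
\]
Taking the infimum over $a$ shows that $P'$ is finite and satisfies (\ref{eq:key}), since $G(w^\circ,a^\circ)\ge P'(w^\circ)$.

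\subsection{Proof of Theorem~\ref{thm:lower}}

We construct two problems that have the same response and differ in the sign of one column and of its coefficient. Throughout, $C$ is sufficiently large.

\emph{Step 1: the common columns.} Let $Z\in\R^{n\times(p-1)}$ and $\gamma\in\R^n$ have independent standard Gaussian entries, independent of $\epsilon$. By the RIP of Gaussian matrices \cite{BDDW}, the event
\begin{equation}
\Big|\,\|[Z,\gamma]w\|_2/\sqrt n-\|w\|_2\Big|\le\frac\delta8\|w\|_2\qquad\text{whenever }\|w\|_0\le2s\label{eq:rip}
\end{equation}
has probability tending to one as $C\to\infty$. Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^{p-1}$ with exactly $k$ nonzero entries. We also need
\begin{equation}
\max_{v\in\mathcal V}u^\top Zv\ge\frac k2\sqrt{\ln p}\qquad\text{for all unit vectors }u.\label{eq:quot}
\end{equation}
This is a version of the quotient property of Gaussian matrices \cite{Woj}, and we include the argument.

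For fixed $u$, each entry of $Z^\top u$ exceeds $\sqrt{(\ln p)/2}$ in absolute value with probability at least $p^{-1/3}$. Since $k\le\sqrt p$, the Chernoff bound shows that at least $k$ entries do so, except with probability $\exp(-p^{2/3}/16)$. Take a union bound over a $(1/n)$-net of the sphere of size at most $(3n)^n\le\exp(\sqrt p\ln(3p))$. On (\ref{eq:rip}) we have $\|Zv\|_2\le2\sqrt{nk}$, so passing from the net to the sphere costs at most $2$. Thus (\ref{eq:quot}) holds with probability tending to one. Fix a matrix $Z$ that satisfies (\ref{eq:quot}) and for which (\ref{eq:rip}) has conditional probability at least $0.99$.

\emph{Step 2: the strong coefficients.} The function
\[
\Phi(y)=\min_{b\in\R^{p-1}}\Psi(y-Zb,(b,0))
\]
is finite and convex. Put $r=2\sigma\sqrt n$ and $M=8r$. Choose $v\in\mathcal V$ to maximize $\min_{\|\omega\|_2\le r}\Phi(MZv+\omega)$.

Let $y=MZv+\omega$ with $\|\omega\|_2\le r$, and let $u\in\partial\Phi(y)$. For every $v'\in\mathcal V$ there is an $\omega'$ with $\|\omega'\|_2\le r$ and $\Phi(MZv'+\omega')\le\Phi(y)$. Hence $u^\top(MZv'+\omega'-y)\le0$. Maximizing over $v'$ and using (\ref{eq:quot}), we get
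\begin{equation}
u^\top Zv\ge\Big(\frac k2\sqrt{\ln p}-\frac14\Big)\|u\|_2\ge\frac k4\sqrt{\ln p}\,\|u\|_2.\label{eq:align}
\end{equation}

\emph{Step 3: the two problems.} Define
\[
\beta=\frac\delta{128}\sigma\sqrt{\frac{k\ln p}n},\quad
x=\gamma-\frac{\delta Zv}{8\sqrt k},\quad
X^\pm=[Z,\pm x],\quad
\bar w^\pm=\Big(\Big(M+\frac{\beta\delta}{8\sqrt k}\Big)v,\ \pm\beta\Big).
\]
Since $\beta\le\sigma\le M$, both targets have the required signal strength. For $s$-sparse $w$, we have $X^\pm w=[Z,\gamma]w'$, where $w'$ is $2s$-sparse and $|\|w'\|_2-\|w\|_2|\le\delta\|w\|_2/8$. On (\ref{eq:rip}), the sparse eigenvalues of order $s$ of both designs therefore lie in $[(1-\delta/8)^4,(1+\delta/8)^4]\subset[1-\delta,1+\delta]$.

Both problems have the response $y=MZv+\omega$, where $\omega=\beta\gamma+\epsilon$. With probability at least $0.99$, $\|\omega\|_2\le r$. Let $u$ be the element of least norm in $\partial\Phi(y)$, which is a function of $\omega$. Given $\omega$, the vector $\gamma$ is Gaussian with mean $\beta\omega/(\sigma^2+\beta^2)$ and covariance at most $I$. When $\|\omega\|_2\le r$, we thus have $u^\top\gamma\le(\beta r/\sigma^2+3)\|u\|_2$ with conditional probability at least $0.99$. Together with (\ref{eq:align}), this gives
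\begin{equation}
u^\top x\le\Big(\frac\delta{64}\sqrt{k\ln p}+3-\frac\delta{32}\sqrt{k\ln p}\Big)\|u\|_2\le0.\label{eq:wrong}
\end{equation}
By averaging, we can fix a $\gamma$ that satisfies (\ref{eq:rip}) and for which (\ref{eq:wrong}) has probability at least $0.9$ over $\epsilon$.

\emph{Step 4: one of the problems fails.} Suppose that in both problems the last coordinate of every minimizer has the correct sign. Take minimizers $(b_1,\tau_1)$ for $X^+$ and $(b_2,-\tau_2)$ for $X^-$, with $\tau_1,\tau_2>0$. No minimizer has last coordinate zero, so
\[
\Psi(y-Zb_1-\tau_1x,(b_1,\tau_1))<\Phi(y),\qquad
\Psi(y-Zb_2-\tau_2x,(b_2,-\tau_2))<\Phi(y).
\]
Combine the two points with weights $\tau_2/(\tau_1+\tau_2)$ and $\tau_1/(\tau_1+\tau_2)$. The last coordinate cancels, and convexity gives $\Phi(y-\tau x)<\Phi(y)$ with $\tau=2\tau_1\tau_2/(\tau_1+\tau_2)>0$. This forces $u^\top x>0$.

Hence at least one of the two problems fails whenever (\ref{eq:wrong}) holds. One of them therefore fails with probability at least $0.45$.

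\section{Discussion}

Under the sparse eigenvalue condition of \cite{Zhang11}, unbiased feature selection requires neither a nonconvex objective nor a sequence of data-dependent penalties. A convex majorant of the MC+ objective has the selection and estimation guarantees of the multi-stage method. In addition, it has no spurious local minima, and its fitted values are Lipschitz in the response. Theorem~\ref{thm:lower} and formulation (\ref{eq:convexpen}) together show that, among convex penalties, the bias is caused by ignoring the design.

We do not claim that the new estimators are faster than a few Lasso fits, and we have not studied them numerically. One theoretical gap also remains. Theorem~\ref{thm:main} reaches the noise level, but its convexity depends on the design condition. Theorem~\ref{thm:socp} is convex for every design, but loses a factor $\ln^2m$. We do not know whether a conic program of polynomial size can represent a penalty with both properties.

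\end{document}
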